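# Proximal Extrapolated Gradient Methods Without Cost Evaluations: Descent and the Limits of Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extrapolation is the usual way to speed up proximal methods in nonconvex learning and imaging. The *Block Proximal Extrapolated Gradient method using a Majorizer* (BPEG-M) of Chun and Fessler extrapolates and restarts without evaluating the cost, yet it never ends above its initial cost. This paper determines how fast a method with these two properties can be. We consider one block, a fixed majorization matrix, and black-box gradient and proximal calls, with proximal steps no longer than the majorizer permits. Descent is required on nonconvex problems. Speed is the worst-case error on convex problems after $n$ calls from distance $\rho$, which is asymptotically $\rho^2/(4n)$ without extrapolation.

For a convex smooth term, no deterministic fixed-step rule that extrapolates or restarts from its iterates improves this error by a factor above $32/27$. BPEG-M attains that factor with the majorizer scaled by $9/8$ and extrapolation weight $1/4$. Over all deterministic methods the best factor is exactly $2$, and it is $4/3$ if the smooth term may be nonconvex. Randomization removes the barrier: if descent may fail with probability $\delta\le1/2$, the optimal expected error is $\Theta(\rho^2\min\{n,\log(1/\delta)\}/n^2)$.

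## I. Introduction

Proximal gradient methods are a standard tool for problems with nonconvex regularizers and constraints. Their extrapolated versions include the methods of Xu and Yin [2], Pock and Sabach [3], and Hien, Phan and Gillis [4], as well as BPEG-M, which Chun and Fessler developed for convolutional analysis operator learning (CAOL) [1]. For nonconvex regularizers, these works obtain convergence by pairing small extrapolation weights with loosened majorizers. Chun and Fessler ask how best to balance the two [1, Sec. IV-A], and they name further acceleration as future work [1, Sec. VIII].

On convex problems, FISTA has error $O(1/n^2)$ [5]. Li and Lin [6] keep this rate and guarantee descent on nonconvex problems, but they do so by comparing cost values. BPEG-M makes no such comparisons. This matters when a regularizer is available only through its proximal mapping, as with Gaussian minimum mean square error denoisers [7]. Ghadimi and Lan [8] also avoid cost values, but their nonsmooth term is convex and their nonconvex guarantee concerns stationarity.

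Known non-acceleration results include those for the heavy-ball family [9] and for weakened proximal oracles [10]. The closest work we know is by Chewi, Bubeck and Salim [11]. They show that function values and randomness each help in finding stationary points of smooth univariate functions. These results do not settle whether descent and acceleration can coexist without cost values.

This paper settles the question for a single block with a fixed majorizer. It finds *1)* the exact asymptotic speed limit of deterministic fixed-step extrapolation rules, *2)* the exact limit of all deterministic methods, and *3)* the tradeoff, up to constants, between speed and failure probability for randomized methods.

Several proof ideas are borrowed.

- Hiding bumps between sample points is classical in numerical integration; see [12] for its use with failure probabilities.
- Gradients at random points estimate function differences in [13], and random monotonicity checks appear in [14].
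- The shortest-path construction follows Rockafellar [15].
- The comparison of two variational inequalities follows [16].

Sections II and III review BPEG-M and define the models. Section IV treats extrapolation rules, and Section V treats general methods. Section VI compares the results. All proofs are in the supplement that follows the references.

## II. Backgrounds: BPEG-M and Its Descent Guarantee

Consider the single-block case of the setup in [1]:
$$
\min_{x\in\mathbb R^N}\;F(x):=f(x)+g(x).
$$
Let $M\succ0$ be a fixed majorization matrix for $f$. After a change of variables, $M=I$, so every norm below is the $M$-norm in the original variables. Define
$$
\operatorname{Prox}^{\widetilde M}_g(v)\in\operatorname*{argmin}_x\;\tfrac12\|x-v\|_{\widetilde M}^2+g(x),
\qquad
T_\lambda(y):=\operatorname{Prox}^{\lambda I}_g\big(y-\lambda^{-1}\nabla f(y)\big).
$$
With scalar weights and $x^{(-1)}=x^{(0)}$, the BPEG-M update is
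$$
x^{(i+1)}=T_\lambda\big(x^{(i)}+\beta_i(x^{(i)}-x^{(i-1)})\big). \tag{1}
$$
The analysis in [1, Sec. IV-B] takes $\lambda>1$ and
$$
0\le\beta_i<\frac{\lambda-1}{2(\lambda+1)}. \tag{2}
$$
Summing its sequence bound gives $F(x^{(i)})\le F(x^{(0)})$ for every $i$. The restarting variant keeps this property, and its restart criterion uses only the inputs and outputs of $T_\lambda$.

## III. Models: Methods That Never Evaluate the Cost

### A. Problem Classes

For $\ell\in[0,1]$, let $\mathcal P_\ell$ consist of the problems, in any dimension, with the following properties. The function $g$ is proper and lower semicontinuous, both $g$ and $F$ are bounded below, and $F(x^{(0)})<\infty$. The function $f$ is continuously differentiable and satisfies
$$
-\tfrac\ell2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac12\|x-y\|^2\quad\forall x,y. \tag{3}
$$
The case $\ell=1$ corresponds to the $M$-Lipschitz assumption of [1]. The case $\ell=0$ means that $f$ is convex, as in least squares. In both cases $g$ may be nonconvex.

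Let $\mathcal C(\rho)\subset\mathcal P_0$ consist of the problems with convex $g$ and a minimizer $x^\star$ satisfying $\|x^{(0)}-x^\star\|\le\rho$. Write $F^\star=F(x^\star)$.

### B. Method Classes

**Definition 3.1 (Cost-blind methods).** A *cost-blind method* with budget $n$ makes at most $n$ calls to $\nabla f$ and at most $n$ calls to $\operatorname{Prox}_g^{\widetilde M}$. It chooses the points and the matrices $\widetilde M\succeq I$ adaptively, and then outputs any point $\hat x$. It has no other access to $f$ or $g$.

An *extrapolation rule* with parameter $\lambda$ is a deterministic method that sees only the results of at most $n$ calls to $T_\lambda$.

An extrapolation rule may be nonlinear and may use its whole history. Examples include multistep momentum, Anderson-type mixing, and restarting BPEG-M. A repeated update counts as another call.

**Definition 3.2 (Safety and error).** A method is *$\delta$-safe* on $\mathcal P_\ell$ if
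$$
\mathbb P\{F(\hat x)>F(x^{(0)})\}\le\delta
$$
for every problem in $\mathcal P_\ell$ and every way of breaking proximal ties. It is *safe* if $\delta=0$. Its *error* is the supremum of $\mathbb E[F(\hat x)-F^\star]$ over $\mathcal C(\rho)$.

Safety places no condition on intermediate iterates. Our lower bounds hold even for methods that know $\rho$, while the matching methods do not use $\rho$.

## IV. Extrapolation Rules: The Exact Tradeoff

For $\lambda>1$, put
$$
p=\sqrt{\lambda-1},\qquad q=\sqrt{\lambda+\ell},\qquad
\beta^\star=\frac p{p+q},\qquad s(\lambda,\ell)=\frac{1+p/q}{\lambda}.
$$

### A. Extrapolation Rules – Lower Bound

**Theorem 4.1 (Speed limit).** *Every extrapolation rule with parameter $\lambda>1$ and budget $n$ that is safe on $\mathcal P_\ell$ has error at least*
$$
\frac{\rho^2}{4\,s(\lambda,\ell)\,n}.
$$

*Proof.* Given in Section S.I.

### B. BPEG-M – Matching Rate

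**Theorem 4.2 (BPEG-M attains the limit).** *Fix $\lambda\ge1$ and $\beta\in[0,1/2]$, and let $s=1/(\lambda(1-\beta))$. Run (1) for $n$ updates, with weight zero in the first three and weight $\beta$ afterward.*

*a) The error lies between $\rho^2/(4sn)$ and $(1+O(n^{-1/3}))\rho^2/(4sn)$. The implied constant depends only on $\lambda$.*

*b) If $\lambda>1$ and $\beta=\beta^\star$, the method is safe on $\mathcal P_\ell$, and $s=s(\lambda,\ell)$.*

*Proof.* Given in Section S.II.

We say that a method has *speed factor* $s$ if its error is $(1+o(1))\rho^2/(4sn)$. The unextrapolated method with $\lambda=1$ has speed factor $1$.

**Remark 4.3 (Choosing $\lambda$).** With $t=p/q\in(0,1)$, we have $\lambda=(1+\ell t^2)/(1-t^2)$ and
$$
s(\lambda,\ell)=\frac{(1+t)^2(1-t)}{1+\ell t^2}.
$$
For $\ell=0$, the maximum is at $t=1/3$, which gives
$$
\lambda=\tfrac98,\qquad\beta^\star=\tfrac14,\qquad s=\tfrac{32}{27}.
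$$
For $\ell=1$, it is at the real root of $t^3-t^2+5t-1$. There $\lambda\approx1.089$, $\beta^\star\approx0.171$, and $s\approx1.108$.

## V. General Cost-Blind Methods: Limits and Optimal Designs

### A. Lower Bounds

Define
$$
s_\ell=\frac{2(1+\ell)}{1+2\ell},\qquad k(n,\delta)=\min\{n,\lfloor\log_2(1/\delta)\rfloor\},
$$
with $k(n,0)=n$.

**Theorem 5.1 (Limits for all cost-blind methods).** *Consider a cost-blind method with budget $n\ge1$.*

*a) If it is deterministic and safe on $\mathcal P_\ell$, its error is at least $\rho^2/(4s_\ell(n+1))$.*

*b) If it is randomized and $\delta$-safe on $\mathcal P_0$, with $0\le\delta\le1/2$, its error is at least $k(n,\delta)\rho^2/(2560n^2)$.*

*Proof.* Given in Section S.III.

The deterministic obstruction is present on every convex instance.

**Proposition 5.2 (Instance-wise limit).** *Let a deterministic cost-blind method with budget $n$ be safe on $\mathcal P_\ell$. On every problem in $\mathcal P_\ell$ with convex $g$, it satisfies*
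$$
\|\hat x-x^{(0)}\|^2\le2n\,\big(F(x^{(0)})-F(\hat x)\big).
$$

*Proof.* Given in Section S.III.

### B. Testing Descent Without Cost Values

For two points $y_a,y_b$, let
$$
v_a=y_a-\nabla f(y_a),\qquad x_a=\operatorname{Prox}_g^I(v_a),
$$
and define $v_b,x_b$ in the same way. For $t\in[0,1]$, put $x_t=(1-t)x_a+tx_b$ and $v_t=(1-t)v_a+tv_b$. One call of each kind gives the slopes
$$
\varphi(t)=\langle\nabla f(x_t),x_b-x_a\rangle,\qquad
\psi(t)=\langle v_t-\operatorname{Prox}_g^I(v_t),v_b-v_a\rangle.
$$
Sample both slopes at $t_j=j/J$ for $j=0,\ldots,J$. Set $A=\|x_b-x_a\|^2$ and $B=\|v_b-v_a\|^2$, and form
$$
\kappa=\tfrac12\|x_a-v_a\|^2-\tfrac12\|x_b-v_b\|^2,\qquad
U=\kappa+\frac1J\sum_{j=1}^J\big(\varphi(t_j)+\psi(t_j)\big).
$$

Each test below *accepts* exactly when the sampled values of each slope are nondecreasing in $t$ and $U+\omega\le0$.

- The *deterministic test* uses the grid samples and the margin $\omega=\frac1{2J}\big(\frac\ell{1+\ell}A+B\big)$.
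- The *randomized test* also samples one independent uniform point in each cell $(t_{j-1},t_j)$. Its margin is $\omega=(A+B)\ln(1/\delta)/J^2$, where $0<\delta<1$.

**Lemma 5.3 (Descent tests).**

*a) On $\mathcal P_\ell$, if $F(x_b)>F(x_a)$, the deterministic test rejects, and the randomized test accepts with probability at most $\delta$.*

*b) On $\mathcal C(\rho)$, either test can reject only if*
$$
F(x_a)-F(x_b)<\omega+V/J,\qquad V:=(\varphi+\psi)(1)-(\varphi+\psi)(0).
$$

*Proof.* Given in Section S.IV.

### C. Optimal Methods

> **Algorithm 1: Accelerate, then test**
>
> **Require:** $x^{(0)}$, integers $m,J\ge1$, $\mu\ge0$, and one of the two tests.
>
> 1. Apply $T_1$ successively $2m$ times from $x^{(0)}$. Call the last input $y_a$ and the last output $x_a$.
> 2. From $x_a$, run $m$ unit-step FISTA updates with smooth term $f$ and nonsmooth term $g+\frac\mu2\|\cdot-x_a\|^2$. Call the result $y_b$.
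> 3. Compute $x_b=T_1(y_b)$ and run the test.
> 4. Output $x_b$ if the test accepts, and $x_a$ otherwise.

Each proximal call in Step 2 is a call to $\operatorname{Prox}_g^{(1+\mu)I}$, so the algorithm is cost-blind.

**Theorem 5.4 (Matching upper bounds).**

*a) There are deterministic cost-blind methods, safe on $\mathcal P_\ell$, with speed factor $s_\ell$.*

*b) For all $n\ge1$ and $0\le\delta\le1/2$, some cost-blind method with budget $n$ is $\delta$-safe on $\mathcal P_1$ and has error at most $Ck(n,\delta)\rho^2/n^2$. Here $C$ is an absolute constant.*

*Proof.* Given in Section S.V.

The randomized method can also keep the critical-point guarantee of BPEG-M.

**Corollary 5.5 (Acceleration and convergence).** *Fix $0<\delta\le1/2$ and let $w_0=x^{(0)}$. For $j\ge1$, run Algorithm 1 from $w_{j-1}$ with $m=J=2^j$, $\mu=0$, and the randomized test at level $\delta/(j(j+1))$. Apply $T_2$ to its output to obtain $w_j$.*

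*On $\mathcal P_1$, the sequence $F(w_j)$ is nonincreasing with probability at least $1-\delta$. Almost surely, every limit point of $\{w_j\}$ is a critical point in the limiting subdifferential sense.*

*On $\mathcal C(\rho)$, we have $F(w_j)-F^\star=O(\rho^2\ln(j/\delta)/4^j)$ after $O(2^j)$ calls.*

*Proof.* Given in Section S.VI.

## VI. Results and Discussion

**Table I. Speed factors of safe deterministic cost-blind methods**

| Method class | Convex $f$ ($\ell=0$) | General $f$ ($\ell=1$) |
|---|---|---|
| BPEG-M with a constant weight obeying (2) | below $1$ | below $1$ |
| No extrapolation, $\lambda=1$ | $1$ | $1$ |
| Best extrapolation rule and best $\lambda$ | $32/27$ | $\approx1.108$ |
| Best deterministic method | $2$ | $4/3$ |

By Theorem 4.2, a constant weight obeying (2) gives a speed factor below $2(\lambda+1)/(\lambda(\lambda+3))$, which is less than $1$. Under (2), the looser majorizer therefore costs more than extrapolation gains in this measure. This agrees with the experiments in [1], where $\lambda$ near $1$ outperformed $\lambda=2$. The weight $\beta^\star$ gives a net gain for $\lambda$ near $1$, and Theorem 4.1 shows that no other safe rule gains more.

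Proposition 5.2 explains why sharp majorizers matter. Let $g=0$, let $f$ be quadratic with Hessian $0\prec H\preceq M$, and let $\gamma$ be the smallest eigenvalue of $M^{-1}H$. Start with an error along a corresponding eigenvector. If a fraction $t<1$ of that component remains, the proposition gives $(1-t)^2\le n\gamma(1-t^2)$. Halving the error thus requires $n\ge1/(3\gamma)$ for every safe deterministic cost-blind method. A sharper majorizer can increase $\gamma$, whereas extrapolation cannot improve this dependence on it.

One cost comparison removes the barrier: run FISTA and return the better of its output and $x^{(0)}$. Theorems 5.1 and 5.4 give the price of replacing that comparison by randomness. The rate remains $1/n^2$ for fixed $\delta$, and it degrades to $1/n$ when $\delta$ is exponentially small in $n$.

## VII. Conclusion

In the single-block model of Section III, deterministic methods that guarantee descent without cost values accelerate by at most a constant factor. A retuned BPEG-M is asymptotically optimal among extrapolation rules, and a randomized descent test restores the accelerated rate.

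The lower bounds treat $g$ as a black box and require $\widetilde M\succeq M$. They do not restrict methods that use the explicit $\ell^0$ or orthogonality structure of CAOL, or methods that give up descent. Matching upper bounds for several blocks and varying majorizers remain open.

## References

[1] I. Y. Chun and J. A. Fessler, "Convolutional analysis operator learning: Acceleration and convergence," *IEEE Trans. Image Process.*, 2020; arXiv:1802.05584.

[2] Y. Xu and W. Yin, "A globally convergent algorithm for nonconvex optimization based on block coordinate update," *J. Sci. Comput.*, 2017.

[3] T. Pock and S. Sabach, "Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems," *SIAM J. Imaging Sci.*, 2016.

[4] L. T. K. Hien, D. N. Phan, and N. Gillis, "An inertial block majorization minimization framework for nonsmooth nonconvex optimization," *J. Mach. Learn. Res.*, 2023.

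[5] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, 2009.

[6] H. Li and Z. Lin, "Accelerated proximal gradient methods for nonconvex programming," *Proc. NIPS*, 2015.

[7] R. Gribonval, "Should penalized least squares regression be interpreted as maximum a posteriori estimation?" *IEEE Trans. Signal Process.*, 2011.

[8] S. Ghadimi and G. Lan, "Accelerated gradient methods for nonconvex nonlinear and stochastic programming," *Math. Program.*, 2016.

[9] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," *Math. Program.*, 2025.

[10] D. Garber, "Complexities of weak proximal oracle methods for composite convex optimization," arXiv:2609.24423, 2026.

[11] S. Chewi, S. Bubeck, and A. Salim, "On the complexity of finding stationary points of smooth functions in one dimension," *Proc. ALT*, 2023.

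[12] R. J. Kunsch and D. Rudolf, "Optimal confidence for Monte Carlo integration of smooth functions," *Adv. Comput. Math.*, 2019.

[13] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," *Proc. ICML*, 2023.

[14] F. Ergün, S. Kannan, R. Kumar, R. Rubinfeld, and M. Viswanathan, "Spot-checkers," *J. Comput. Syst. Sci.*, 2000.

[15] R. T. Rockafellar, "Characterization of the subdifferentials of convex functions," *Pacific J. Math.*, 1966.

[16] R. H. Nochetto, G. Savaré, and C. Verdi, "A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations," *Comm. Pure Appl. Math.*, 2000.

[17] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Exact worst-case performance of first-order methods for composite convex optimization," *SIAM J. Optim.*, 2017.

---

# Supplementary Material

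The worst-case lower bounds all start from the following *ramp* in $\mathcal C(\rho)$. For $c>0$, take $N=1$, $x^{(0)}=0$, and $f(x)=-cx$, and let $g$ be the indicator of $(-\infty,\rho]$. An output $X\le\rho$ has error $c(\rho-X)$, and an output $X>\rho$ has infinite error. Choosing $c=\rho/(2L)$ shows that
$$
X\le Lc\ \text{ for every }c>0\quad\Longrightarrow\quad\text{error}\ge\frac{\rho^2}{4L}. \tag{S.1}
$$

## S.I. Proof of Theorem 4.1

Run the rule on the ramp, where $T_\lambda(y)=\min\{y+r,\rho\}$ with $r=c/\lambda$. We may assume that it makes at least one call. Let $\xi_1<\dots<\xi_m$ be its distinct replies, and let $X$ be its output. We show that $X\le nr(1+p/q)$, so assume $X>0$.

*A second problem with the same replies.* Choose a continuously differentiable, piecewise quadratic $h$ with $h''=p^2$ on $\bigcup_j(\xi_j-r,\xi_j)$ and $h''=q^2$ almost everywhere else. Set $\tilde f(x)=\frac\lambda2x^2-h(x)$. Its second derivative is $1$ or $-\ell$ almost everywhere, so (3) holds.

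Let $\epsilon>0$ and $\xi_0=-\infty$. Let $G$ be continuous and piecewise linear, with slope $h'(\xi_j-r)-\epsilon$ on $(\xi_{j-1},\xi_j)$. On $(\xi_m,\infty)$, give it a slope exceeding $h'(y)$ for every query $y$. The slopes increase, so $G$ is convex. Put
$$
\tilde g(x)=G(x)-\tfrac\lambda2x^2\quad\text{on }S=\{0,\xi_1,\ldots,\xi_m\},
$$
and $\tilde g=\infty$ elsewhere. This problem belongs to $\mathcal P_\ell$, and its cost is $\tilde F=G-h$ on $S$.

For this problem, $T_\lambda(y)$ minimizes $G(x)-h'(y)x$ over $S$. A query with ramp reply $\xi_j$ equals $\xi_j-r$, except that it may be larger when $\xi_j=\rho$, in which case $j=m$. For small $\epsilon$, the number $h'(y)$ therefore lies strictly between the two slopes of $G$ at $\xi_j$. Hence $\xi_j$ is again the unique reply. The rule makes the same queries and again outputs $X$. Safety gives $X\in S$ and $\tilde F(X)\le\tilde F(0)$.

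*Cost of the output.* List $S\cap[0,X]$ as $0=z_0<\dots<z_t=X$, where $t\le n$. We have $h''=p^2$ on $(z_i-r,z_i)$. We also have $h''=q^2$ on $(z_{i-1},z_i-r)$ whenever that interval is nonempty. Thus
$$
\begin{aligned}
\tilde F(z_i)-\tilde F(z_{i-1})
&=\int_{z_{i-1}}^{z_i}\big(h'(z_i-r)-h'(x)-\epsilon\big)\,dx\\
&\ge\tfrac{q^2}2(z_i-z_{i-1}-r)_+^2-\tfrac{p^2}2r^2-\epsilon(z_i-z_{i-1}).
\end{aligned}
$$
Summing and applying the Cauchy–Schwarz inequality gives
$$
0\ge\frac{q^2}{2n}(X-nr)_+^2-\frac{p^2}2nr^2-\epsilon X.
$$
Letting $\epsilon\to0$ gives $X\le nr(1+p/q)=s(\lambda,\ell)nc$. Now apply (S.1). ∎

## S.II. Proof of Theorem 4.2

Relabel the point reached after two updates as $x_0$, and set $x_{-1}=x_0$. The remaining $n'=n-2$ updates then have constant weight $\beta$. Write $F_i=F(x_i)$ and $d_i=x_i-x_{i-1}$.

### A. Safety

Let $x^+=T_\lambda(y)$. Comparing $x^+$ with any $x$ in the proximal problem, and using both sides of (3), gives
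$$
F(x^+)+\tfrac{\lambda-1}2\|x^+-y\|^2\le F(x)+\tfrac{\lambda+\ell}2\|x-y\|^2. \tag{S.2}
$$
In particular, unextrapolated updates with $\lambda\ge1$ do not increase $F$.

Apply (S.2) with $x=x_i$ and $y=x_i+\beta d_i$, and use
$$
\|d_{i+1}-\beta d_i\|^2\ge(1-\beta)\|d_{i+1}\|^2-\beta(1-\beta)\|d_i\|^2.
$$
For $\beta=\beta^\star$ we have $q\beta=p(1-\beta)$, and we obtain
$$
2(F_i-F_{i+1})\ge p^2(1-\beta)\big(\|d_{i+1}\|^2-\|d_i\|^2\big).
$$
Summing with $d_0=0$ proves safety. Also $\beta^\star<1/2$ and $1/(1-\beta^\star)=1+p/q$, which completes part b).

### B. Rate

On the ramp, induction shows that each step lies in $[0,sc]$. Thus (S.1) gives the lower bound.

For the upper bound, translate so that $x^\star=0$ and $F^\star=0$. For convex $f,g$ and $\lambda\ge1$, the standard proximal gradient inequality [5, Lem. 2.3] is
$$
F(T_\lambda y)\le F(u)+\tfrac\lambda2\big(\|y-u\|^2-\|T_\lambda y-u\|^2\big)\quad\forall u,y. \tag{S.3}
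$$
Put $\tau=\beta/(1-\beta)\le1$ and $z_i=x_i+\tau d_i$. Taking $u=\beta x_i+(1-\beta)w$ in (S.3) and using convexity gives, for every $w$,
$$
2s\big[F_{i+1}+\tau(F_{i+1}-F_i)-F(w)\big]\le\|z_i-w\|^2-\|z_{i+1}-w\|^2. \tag{S.4}
$$

*Step 1: coarse bounds.* Applying (S.3) with $u=0$ to the two initial updates gives $\|x_0\|^2+4F_0/\lambda\le\rho^2$. Since $s\tau\le2/\lambda$, summing (S.4) with $w=0$ gives
$$
\|z_i\|^2+2s\sum_{j=1}^iF_j\le\rho^2.
$$
As $x_i=\beta x_{i-1}+(1-\beta)z_i$, it follows that $\|x_i\|\le\rho$.

Let $E_i=F_i+\frac\lambda2\|d_i\|^2$. Taking $u=x_i$ in (S.3) gives $E_{i+1}\le E_i-\frac{3\lambda}8\|d_i\|^2$. Hence $E_i$ is nonincreasing, and
$$
\sum_{j\ge i}\|d_j\|^2=O(E_i). \tag{S.5}
$$
Since $E_0\le\lambda\rho^2/4$, we get $\sum_jE_j=O(\rho^2)$. Therefore $E_m=O(\rho^2/m)$ for $m\ge1$.

*Step 2: comparison with the proximal point method.* Let $\xi_m=x_m$, and let $\xi_{i+1}$ minimize $F+\frac1{2s}\|\cdot-\xi_i\|^2$ for $i\ge m$. By strong convexity,
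$$
2s[F(\xi_{i+1})-F(w)]\le\|\xi_i-w\|^2-\|\xi_{i+1}-w\|^2. \tag{S.6}
$$
Taking $w=\xi_i$ gives $\sum_{i\ge m}\|\xi_{i+1}-\xi_i\|^2\le2sE_m$.

Add (S.4) with $w=\xi_i$ to (S.6) with $w=x_{i+1}$. In the squared norms from (S.6), replace $x_{i+1}$ by $z_{i+1}$. This changes their difference by at most $2\|\xi_{i+1}-\xi_i\|\|d_{i+1}\|$. Thus
$$
\begin{aligned}
\|z_{i+1}-\xi_{i+1}\|^2-\|z_i-\xi_i\|^2
\le{}&2s\big[F(\xi_i)-F(\xi_{i+1})+\tau(F_i-F_{i+1})\big]\\
&+\|\xi_{i+1}-\xi_i\|^2+\|d_{i+1}\|^2.
\end{aligned}
$$
Summing from $m$ and using (S.5) yields $\|z_i-\xi_i\|^2=O(E_m)$ for all $i\ge m$.

*Step 3: the last iterate.* Take $m=\lceil n^{2/3}\rceil$ with $n$ large, and let $i_0=n'-m$. Sum (S.4) over $i_0\le i<n'$ with $w=\xi_{i_0}$. Together with Step 2 and (S.5), this gives
$$
mF_{n'}\le\sum_{j=i_0+1}^{n'}E_j\le mF(\xi_{i_0})+O(E_m).
$$
By [17, Sec. 4], $j$ proximal point steps of size $s$ on a closed proper convex function, started within $\rho$ of a minimizer, leave an error of at most $\rho^2/(4sj)$. Hence
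$$
F_{n'}\le\frac{\rho^2}{4s(n'-2m)}+O\Big(\frac{\rho^2}{m^2}\Big)
=\big(1+O(n^{-1/3})\big)\frac{\rho^2}{4sn}.\qquad∎
$$

## S.III. Proofs of Theorem 5.1 and Proposition 5.2

Fix $0<\theta<1$ and finitely many disjoint open intervals in $(0,\rho)$. Define a continuous function $\Gamma$ by $\Gamma(0)=0$, with $\Gamma'(t)=\theta(\alpha_2-t)$ on each interval $(\alpha_1,\alpha_2)$ and $\Gamma'=0$ almost everywhere else. It is nondecreasing, and it rises by $\theta h^2/2$ across an interval of length $h$.

**Lemma S.1 (Hidden bumps).** *Suppose a proximal call on the ramp, with $\widetilde M\ge1$, returns a point $z$ outside these intervals. Then $z$ is also the unique reply for $g+\Gamma$.*

*Proof.* Every interval meeting $(-\infty,z)$ ends at or before $z$. Thus $\Gamma'(t)\le\theta(z-t)$ for almost every $t<z$. It follows that $\Gamma(z)-\Gamma(x)\le\frac\theta2(x-z)^2$ for all $x$. By strong convexity, the original proximal objective at $x$ exceeds its value at $z$ by at least $\frac12(x-z)^2$. Adding $\Gamma$ therefore leaves $z$ as the unique minimizer. ∎

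*Proof of Theorem 5.1a).* Run the method on the ramp. We may assume that its output satisfies $0<X\le\rho$.

The proximal replies cut $(0,X)$ into at most $n+1$ intervals. Build $\Gamma$ on these. By the Cauchy–Schwarz inequality, $\Gamma(X)\ge\theta X^2/(2(n+1))$.

The gradient queries also cut $(0,X)$ into at most $n+1$ intervals. On each such interval $(\alpha_1,\alpha_2)$, add
$$
\min\{t-\alpha_1,\;\ell(\alpha_2-t)\}
$$
to $f'(t)$. The resulting $\tilde f$ satisfies (3) and has the same gradient as $f$ at every query. The added triangle has area $\frac{\ell}{2(1+\ell)}(\alpha_2-\alpha_1)^2$.

The problem $(\tilde f,g+\Gamma)$ lies in $\mathcal P_\ell$ and produces the same run. Safety gives
$$
0\ge-cX+\Big(\theta+\frac\ell{1+\ell}\Big)\frac{X^2}{2(n+1)}.
$$
Letting $\theta\to1$ gives $X\le s_\ell(n+1)c$. Now apply (S.1). ∎

*Proof of Theorem 5.1b).* Put $k=k(n,\delta)\ge1$, $h=\rho/(8n)$, and $c=kh^2/(5\rho)$. Suppose that the expected error on the ramp is below $c\rho/8=k\rho^2/(2560n^2)$. By Markov's inequality, $\rho/2\le X\le\rho$ with probability greater than $3/4$.

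Divide $(0,\rho/2)$ into $4n$ open cells of length $h$. Independently of the method, choose a uniformly random set of $k$ cells, and build $\Gamma$ on them with $\theta=1/2$. In any run on the ramp, the proximal replies meet at most $n$ cells. Conditional on that run, all chosen cells are missed with probability at least
$$
\prod_{i=0}^{k-1}\frac{3n-i}{4n-i}\ge(2/3)^k.
$$
When they are missed, Lemma S.1 shows that the same random choices give the same run on $(f,g+\Gamma)\in\mathcal P_0$. If also $\rho/2\le X\le\rho$, the cost of this problem rises by
$$
\Gamma(X)-cX\ge kh^2/4-kh^2/5>0.
$$
By averaging, some fixed set of cells makes descent fail with probability greater than $\frac34(2/3)^k\ge2^{-k}\ge\delta$. This contradicts $\delta$-safety. ∎

*Proof of Proposition 5.2.* Let $S$ consist of $x^{(0)}$ and the proximal replies. Give each pair $x,z\in S$ the edge length $\frac12\|x-z\|^2$, and let $\pi(x)$ be the shortest-path distance from $x^{(0)}$. For $0<\theta<1$, set $\tilde g=g+\theta\pi$ on $S$ and $\tilde g=\infty$ elsewhere.

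Consider a call with reply $z$. Since $g$ is convex and $\widetilde M\succeq I$, its objective at $x$ exceeds that at $z$ by at least $\frac12\|x-z\|^2$. For $x\in S$, we also have $\pi(z)-\pi(x)\le\frac12\|x-z\|^2$. Hence $z$ is the unique reply for $\tilde g$, and the run is unchanged.

Safety for $(f,\tilde g)\in\mathcal P_\ell$ gives $\hat x\in S$ and $F(\hat x)+\theta\pi(\hat x)\le F(x^{(0)})$. A shortest path has at most $n$ edges, so $\pi(\hat x)\ge\|\hat x-x^{(0)}\|^2/(2n)$. Let $\theta\to1$. ∎

## S.IV. Proof of Lemma 5.3

Let $\hat g(v)=\min_x\{g(x)+\frac12\|x-v\|^2\}$ be the Moreau envelope. The function $\hat g(v)-\frac12\|v\|^2$ is a finite-valued infimum of affine functions. It is therefore concave, and $-\operatorname{Prox}_g^I(v)$ is a supergradient under any tie-breaking.

It follows that $\psi(t)-Bt$ is nonincreasing and that $\int_0^1\psi=\hat g(v_b)-\hat g(v_a)$. Moreover, tie-breaking affects $\psi$ at only countably many points. Since $g(x_a)=\hat g(v_a)-\frac12\|x_a-v_a\|^2$, and likewise for $x_b$,
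$$
F(x_b)-F(x_a)=\kappa+\int_0^1(\varphi+\psi)\,dt. \tag{S.7}
$$
By (3), all difference quotients of $\varphi$ lie in $[-\ell A,A]$.

*Part a).* Assume that the grid values of both slopes are nondecreasing and that $U+\omega\le0$, since otherwise the test rejects. On cell $j$,
$$
\begin{aligned}
\varphi(t)&\le\varphi(t_j)+A\min\{t-t_{j-1},\,\ell(t_j-t)\},\\
\psi(t)&\le\psi(t_j)+B(t-t_{j-1}).
\end{aligned} \tag{S.8}
$$
For the deterministic test, integrating (S.8) gives $F(x_b)-F(x_a)\le U+\omega\le0$. This contradicts $F(x_b)>F(x_a)$.

For the randomized test, let $\pi_j$ be the fraction of cell $j$ on which $\varphi+\psi$ exceeds its value at $t_j$. By (S.8), the excess is at most $(A+B)/J$. Thus
$$
0<F(x_b)-F(x_a)\le U+\frac{A+B}{J^2}\sum_j\pi_j.
$$
Together with $U+\omega\le0$, this forces $\sum_j\pi_j>\ln(1/\delta)$. A sample at any point of excess causes rejection. The acceptance probability is therefore at most
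$$
\prod_j(1-\pi_j)\le e^{-\sum_j\pi_j}\le\delta.
$$

*Part b).* Here $f$ and $\hat g$ are convex, so both slopes are nondecreasing. Rejection then means $U+\omega>0$. The right Riemann sum of $\varphi+\psi$ exceeds its integral by at most $V/J$, so (S.7) gives the claim. ∎

## S.V. Proof of Theorem 5.4

By (S.2), $F(x_a)\le F(x^{(0)})$. Lemma 5.3a) therefore makes Algorithm 1 safe or $\delta$-safe, according to the test used. It remains to bound its error on $\mathcal C(\rho)$.

### A. Common Estimates

Write $\Delta_a=F(x_a)-F^\star$, $\Delta_b=F(y_b)-F^\star$, and $D=\|y_b-y_a\|$. The maps $I-\nabla f$ and $\operatorname{Prox}_g^I$ are nonexpansive, so
$$
A\le B\le D^2.
$$

Consider Step 1. By (S.3), its iterates stay within $\rho$ of $x^\star$, and the $j$th has error at most $\rho^2/(2j)$. Each update lowers $F$ by at least half its squared length. These lengths are nonincreasing because $T_1$ is nonexpansive. Applying these facts to the last $m$ updates gives
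$$
\Delta_a\le\rho^2/(4m),\qquad\|y_a-x_a\|\le\rho/m.
$$
Similarly, $F(x_b)\le F(y_b)$ and $\|y_b-x_b\|\le\sqrt{2\Delta_b}$.

Smoothness and convexity of $f$, together with $-\nabla f(x^\star)\in\partial g(x^\star)$, give
$$
\tfrac12\|\nabla f(x)-\nabla f(x^\star)\|^2
\le f(x)-f(x^\star)-\langle\nabla f(x^\star),x-x^\star\rangle
\le F(x)-F^\star.
$$
Hence $\|\nabla f(x_b)-\nabla f(x_a)\|\le\sqrt{2\Delta_a}+\sqrt{2\Delta_b}$. Nonexpansiveness of $I-\nabla f$ also gives $\|v_a-x_a+\nabla f(x_a)\|\le\|y_a-x_a\|$, and likewise for $b$. Since
$$
V=\langle\nabla f(x_b)-\nabla f(x_a),x_b-x_a\rangle+\langle(v_b-x_b)-(v_a-x_a),v_b-v_a\rangle,
$$
we conclude that
$$
V\le D\big(3\sqrt{\Delta_a}+5\sqrt{\Delta_b}+\rho/m\big). \tag{S.9}
$$

We use two facts about unit-step FISTA on a convex problem whose smooth term has a $1$-Lipschitz gradient. Suppose it starts within $r$ of a minimizer.

1. Its error after $m$ updates is at most $2r^2/(m+1)^2$ [5, Thm. 4.4].
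2. Its iterates $u_j$ stay within $r$ of that minimizer. Indeed, the proof of that theorem places $\theta_ju_j-(\theta_j-1)u_{j-1}$ in this ball, where $\theta_j\ge1$ are the momentum parameters. The claim follows by induction and convexity of the ball.

### B. Deterministic Method

Fix $\eta>0$. For large $n$, use the deterministic test with
$$
m=\lceil n^{2/3}\rceil,\qquad J=n-3m-2,\qquad\mu=\frac{1+\eta}{s_\ell J}.
$$
This takes $3m+J+2=n$ calls of each kind. All $o(\cdot)$ terms below are uniform over $\mathcal C(\rho)$.

Let $u$ minimize $F_\mu=F+\frac\mu2\|\cdot-x_a\|^2$, and put $r=\|u-x_a\|$. Comparing $u$ with $x^\star$ gives $r\le\rho$. Since $\mu(x_a-u)\in\partial F(u)$,
$$
F(u)-F^\star\le\mu\langle x_a-u,u-x^\star\rangle\le\frac{\mu\rho^2}4,
\qquad F(x_a)-F(u)\ge\mu r^2. \tag{S.10}
$$
FISTA gives $F_\mu(y_b)-F_\mu(u)\le2\rho^2/m^2$. Strong convexity then gives $\|y_b-u\|\le2\rho/(m\sqrt\mu)=o(\rho)$. It follows that
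$$
F(x_b)\le F(y_b)\le F(u)+o(\rho^2/n),\qquad D\le r+o(\rho).
$$
By (S.9), we also have $V=o(\rho^2)$.

Suppose the test rejects. Its margin is at most $D^2/(s_\ell J)$. Lemma 5.3b) and (S.10) give
$$
F(x_a)-F(u)\le\frac{r^2}{s_\ell J}+o(\rho^2/n)
\le\frac{F(x_a)-F(u)}{1+\eta}+o(\rho^2/n).
$$
Thus $F(x_a)\le F(u)+o(\rho^2/n)$.

Whether the test accepts or rejects, the error is at most
$$
\frac{\mu\rho^2}4+o(\rho^2/n)=(1+\eta+o(1))\frac{\rho^2}{4s_\ell n}.
$$
Letting $\eta$ tend to zero sufficiently slowly with $n$ proves part a).

### C. Randomized Method

If $n<7$ or $k(n,\delta)=n$, use $n$ unextrapolated updates. They are safe, and their error $\rho^2/(2n)$ satisfies the claimed bound.

Otherwise, use the randomized test with $\mu=0$ and $m=J=\lfloor(n-2)/5\rfloor$. This takes $5m+2\le n$ calls of each kind. The two FISTA facts give $\Delta_b\le2\rho^2/m^2$ and $D\le2\rho$. If the test accepts, the error is at most $\Delta_b$. If it rejects, Lemma 5.3b) and (S.9) give
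$$
\Delta_a\le\frac{6\rho}m\sqrt{\Delta_a}+\big(19+8\ln(1/\delta)\big)\frac{\rho^2}{m^2}.
$$
The first term on the right is at most $\Delta_a/2+18\rho^2/m^2$. Therefore, for every outcome of the random samples,
$$
F(\hat x)-F^\star\le\big(74+16\ln(1/\delta)\big)\frac{\rho^2}{m^2}. \tag{S.11}
$$
Here $k(n,\delta)=\lfloor\log_2(1/\delta)\rfloor\ge1$, so (S.11) is $O(k(n,\delta)\rho^2/n^2)$. This proves part b). ∎

## S.VI. Proof of Corollary 5.5

On $\mathcal C(\rho)$, no round increases the distance to $x^\star$, and $T_2$ does not increase $F$. The rate follows from (S.11).

On $\mathcal P_1$, let $u_j$ be the output of Algorithm 1 in round $j$. The event $F(u_j)>F(w_{j-1})$ has probability at most $\delta/(j(j+1))$. These bounds sum to $\delta$. Thus no such event occurs with probability at least $1-\delta$. By the Borel–Cantelli lemma, almost surely only finitely many occur.

Inequality (S.2) gives $F(w_j)\le F(u_j)-\frac12\|w_j-u_j\|^2$. Since $F$ is bounded below, almost surely $F(w_j)$ converges and $w_j-u_j\to0$.

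Let $w_j\to\bar w$ along a subsequence. Comparing $w_j$ with $\bar w$ in the proximal problem gives $\limsup g(w_j)\le g(\bar w)$. By lower semicontinuity, $g(w_j)\to g(\bar w)<\infty$ along that subsequence. Optimality also gives
$$
2(u_j-w_j)-\nabla f(u_j)\in\partial g(w_j).
$$
Closedness of the limiting subdifferential now yields $-\nabla f(\bar w)\in\partial g(\bar w)$, that is, $0\in\partial F(\bar w)$. ∎
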